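# Disagreeing About Relations

Claude

*Autonomous unpublished manuscript*

### Box-Monodic Standpoint Logic and Its Translation into Expressive Description Logics

**Abstract.** Standpoint logic annotates knowledge with the perspectives under which it holds. Gómez Álvarez, Rudolph and Strass translated Standpoint-$\mathcal{SROIQ}b_s$ into its base logic in polynomial time, provided that modalities apply to whole axioms. Later work admitted modalities on concepts, the *monodic* case, and found that a single rigid role causes undecidability.

We show that monodicity is needed only for modalities of universal force. In *box-monodic* sentences, modalities of existential force may have any number of free variables, so they may be applied to roles. We give an explicit polynomial-time, satisfiability-preserving translation from box-monodic Standpoint-$\mathcal{SROIQB}_s$ into plain $\mathcal{SROIQB}_s$. Its output is in $\mathcal{SROIQ}b_s$ if the role expressions of the input are safe. The box-monodic extensions of the counting two-variable, guarded negation and triguarded fragments also keep the complexity of their base logics. Finally, we prove a maximality result: a fixed alignment between simple roles can be added decidably to box-monodic Standpoint-$\mathcal{SROIQB}_s$ if and only if it is equivalent to a box-monodic sentence.

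## 1 Introduction

Ontologies written by different communities often describe the same domain in incompatible ways. Standpoint logic keeps such descriptions side by side. It writes $\Box_{\mathsf s}\phi$ if $\phi$ holds in every precisification of the standpoint $\mathsf s$, and $\Diamond_{\mathsf s}\phi$ if it holds in at least one. Integrating the sources then requires statements that connect their vocabularies, including their relations.

**Example 1.** Take the land cover ($\mathsf{LC}$) and land use ($\mathsf{LU}$) perspectives on forestry from [8], and consider:

- (F1) $\Box_{\mathsf{LC}}[\mathtt{adjacent}\sqsubseteq\Diamond_{\mathsf{LU}}\mathtt{adjacent}]$
- (F2) $\Box_{\mathsf{LU}}[\mathtt{Reserve}\sqsubseteq\forall\mathtt{adjacent}.\mathtt{Buffer}]$
- (F3) $\Box_{\mathsf{LU}}[\top\sqsubseteq{\leqslant}1\,\mathtt{managedBy}.\top]$
- (F4) $\mathtt{Disputed}\sqsubseteq{\geqslant}2\,(\Diamond_{\mathsf{LU}}\mathtt{managedBy}).\top$

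By (F1), parcels that are adjacent for $\mathsf{LC}$ are conceivably adjacent for $\mathsf{LU}$. Together with (F2), the facts $\Diamond_{\mathsf{LC}}[\mathtt{adjacent}(p,q)]$ and $\Box_{\mathsf{LU}}[\mathtt{Reserve}(p)]$ therefore entail $\Diamond_{\mathsf{LU}}[\mathtt{Buffer}(q)]$. By (F3), no single reading of $\mathsf{LU}$ gives a parcel two managers. By (F4), a disputed parcel nevertheless has two conceivable ones.

Gómez Álvarez, Rudolph and Strass [8] gave a polynomial translation for *sentential* Standpoint-$\mathcal{SROIQ}b_s$, which covers (F2) and (F3). The strongest extension known to us is due to Gómez Álvarez and Rudolph [7]. They translate *monodic* standpoint $\mathrm C^2$ into $\mathrm C^2$ and deduce that monodic Standpoint-$\mathcal{SROIQB}_s$ is N2ExpTime-complete. They also prove that adding one rigid role leads to undecidability. Neither result covers (F1) or (F4).

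We cross this boundary by distinguishing the two forces a modality can have. Our results are as follows.

1. Box-monodic sentences are strictly more expressive than monodic ones, and have a small model property up to isomorphism (Section 2).
2. The box-monodic extensions of $\mathrm C^2$, GNFO and TGF have the complexity of their base logics (Section 3). In [8], this was shown for the sentential extensions.
3. Box-monodic Standpoint-$\mathcal{SROIQB}_s$ has an explicit polynomial translation into its base logic, and safe sentences translate into $\mathcal{SROIQ}b_s$ (Section 4). This is our main theorem. It contains the main theorem of [8] and the N2ExpTime bound of [7] as special cases.
4. Two dichotomies delimit the fragment (Section 5). One concerns the number of free variables under modalities, and the other concerns individual role alignments.

## 2 First-Order Standpoint Logic

### 2.1 Syntax and Semantics

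We use the framework of [8], with equality and counting as in [7]. A signature consists of predicates, constants and standpoint symbols. We assume that predicates have positive arity, since $\exists x\,P(x)$ can stand in for a nullary one.

**Definition 1.** *Standpoint expressions* and *formulas* of first-order standpoint logic (FOSL) are given by
$$\mathsf e ::= * \mid \mathsf s\mid \mathsf e\cup\mathsf e\mid\mathsf e\cap\mathsf e\mid\mathsf e\setminus\mathsf e,$$
$$\phi ::= P(\bar t)\mid t=t'\mid\neg\phi\mid\phi\wedge\phi\mid\phi\vee\phi\mid\exists^{\ge n}x\,\phi\mid\Diamond_{\mathsf e}\phi .$$
Terms are variables or constants, and numbers are written in binary. The symbols $\exists,\forall,\to,\leftrightarrow$ and $\Box_{\mathsf e}=\neg\Diamond_{\mathsf e}\neg$ are abbreviations. A formula without modalities is *plain*.

**Definition 2.** A *standpoint structure* $\langle\Delta,\Pi,\sigma,\gamma\rangle$ has a non-empty domain $\Delta$ and a non-empty set $\Pi$ of *precisifications*. The map $\sigma$ sends standpoint symbols to subsets of $\Pi$. It extends to expressions by $\sigma(*)=\Pi$ and the set operations. The map $\gamma$ sends precisifications to first-order structures over $\Delta$, all of which agree on the constants.

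Under a variable assignment, $\Diamond_{\mathsf e}\phi$ holds if $\phi$ holds at some $\pi\in\sigma(\mathsf e)$. The other constructs are evaluated in the current precisification. A *model* of a sentence satisfies it at every precisification.

*Finite* satisfiability means satisfiability with finite $\Delta$.

**Definition 3.** An occurrence of $\Diamond_{\mathsf e}\psi$ is *existential* if it lies under an even number of negations, and *universal* otherwise. Its *rank* is the number of free variables of $\psi$. A sentence has *profile* $(a,b)$ if its universal occurrences have rank at most $a$ and its existential occurrences have rank at most $b$. It is *box-monodic* if it has profile $(1,\infty)$.

Sentential sentences are those of profile $(0,0)$, and monodic sentences are those of profile $(1,1)$. The additional expressivity cannot be recovered with auxiliary symbols.

**Proposition 1.** *Let $\chi=\forall xy\,(R(x,y)\to\Diamond_*S(x,y))$. There is no monodic sentence, in any larger signature, whose models have exactly the models of $\chi$ as reducts.*

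*Proof.* Suppose that $\psi$ is such a sentence. Let $\Delta=\mathbb N$ and $\Pi=\{1,2\}$. Interpret $R$ at 1 and $S$ at 2 by the successor relation, and let both be empty otherwise. Expand this model of $\chi$ to a model of $\psi$.

Choose two elements that are not named by constants of $\psi$ and that agree, at 2, on all subformulas of $\psi$ with at most one free variable. Let $f$ swap them, and replace $\gamma(2)$ by its image under $f$.

By induction, the extension of each subformula is unchanged at 1 and is replaced by its $f$-image at 2. The modal case holds because the extensions of a modal subformula and of its argument at 2 are $f$-invariant. So $\psi$ remains true. But $\chi$ fails, because $f$ is not an automorphism of the successor relation. ∎

### 2.2 A Normal Form

**Definition 4.** A *scheme* consists of a plain sentence $\theta$, a set $\mathcal E$ of *rigid* predicates, and *demands* $(D_1,W_1),\dots,(D_k,W_k)$. Each demand is a pair of predicates of equal arity.

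A *realisation* over $\Delta$ is a non-empty family $(\mathcal I_\pi)_{\pi\in\Pi}$ of models of $\theta$ with domain $\Delta$ that agree on the constants and on $\mathcal E$, and satisfy
$$\bigcup_\pi D_j^{\mathcal I_\pi}\subseteq\bigcup_\pi W_j^{\mathcal I_\pi}\qquad(1\le j\le k).\tag{1}$$

**Lemma 1.** *From a sentence $\phi$ one can compute in polynomial time a scheme that has a realisation over $\Delta$ iff $\phi$ has a model over $\Delta$. If $\phi$ is box-monodic, then all rigid predicates are unary.*

*Proof.* We rename subformulas according to polarity, as in [15]. Let $\hat{\mathsf e}$ be the Boolean combination corresponding to $\mathsf e$, where $*$ is true and each symbol $\mathsf s$ becomes $\exists x\,M_{\mathsf s}(x)$ for a fresh predicate $M_{\mathsf s}$.

For each occurrence $\xi=\Diamond_{\mathsf e}\psi$, let $\bar x$ list its free variables, or be one dummy variable if there are none. Take fresh predicates $R_\xi,W_\xi$ of that arity. Let $\alpha^\circ$ result from $\alpha$ by replacing each outermost modal occurrence $\xi$ by $R_\xi(\bar x)$, or by $\exists x\,R_\xi(x)$ if $\xi$ is a sentence.

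The sentence $\theta$ is the conjunction of $\phi^\circ$ with
$$\forall\bar x\,(W_\xi(\bar x)\to\hat{\mathsf e}\wedge\psi^\circ)\quad\text{for existential }\xi,\tag{2}$$
$$\forall\bar x\,(\hat{\mathsf e}\wedge\psi^\circ\to R_\xi(\bar x))\quad\text{for universal }\xi.\tag{3}$$
The rigid predicates are the $R_\xi$ for universal $\xi$. The demands are the pairs $(R_\xi,W_\xi)$ for existential $\xi$.

A model of $\phi$ gives a realisation as follows. Let $M_{\mathsf s}$ be $\Delta$ at the members of $\sigma(\mathsf s)$ and empty elsewhere. Interpret $R_\xi$ by $\xi$, and $W_\xi$ by $\hat{\mathsf e}\wedge\psi$.

Conversely, given a realisation, let $\sigma(\mathsf s)$ be the set of members satisfying $\exists x\,M_{\mathsf s}(x)$. We show by induction that $\alpha^\circ$ implies $\alpha$ for occurrences $\alpha$ under an even number of negations, and that $\alpha$ implies $\alpha^\circ$ for the others. Only the modal case needs attention.

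- Let $\xi$ be existential and let $R_\xi(\bar\delta)$ hold. By (1), $W_\xi(\bar\delta)$ holds in some member. By (2), this member is in $\sigma(\mathsf e)$ and satisfies $\psi^\circ(\bar\delta)$, hence $\psi(\bar\delta)$.
- Let $\xi$ be universal and true of $\bar\delta$. Then $\psi^\circ(\bar\delta)$ holds in a member of $\sigma(\mathsf e)$. By (3) and rigidity, $R_\xi(\bar\delta)$ holds in every member.

Hence $\phi$ holds everywhere. ∎

### 2.3 Small Model Property up to Isomorphism

Consider a scheme whose rigid predicates are unary. The *pattern* of a tuple records which rigid predicates each component satisfies, which constants denote it, and which components are equal.

A *sketch* is defined like a realisation, with (1) weakened to the following: every tuple in some $D_j^{\mathcal I_\pi}$ has the same pattern as a tuple in some $W_j^{\mathcal I_{\pi'}}$.

**Theorem 1.** *For a scheme of size $n$ with unary rigid predicates and a set $\Delta$, the following are equivalent:*

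1. *there is a realisation over $\Delta$;*
2. *there is a sketch over $\Delta$;*
3. *there is a sketch over $\Delta$ with $2^{O(n^2)}$ members.*

*The members of the realisation can be taken to be isomorphic copies of the members of the sketch.*

The proof uses the permutational closure of [7]. The new observation is that this closure supplies witnesses for tuples of any length.

*Proof.* Every realisation is a sketch. In a sketch, at most $(2^n(n+1)n)^n$ patterns occur for each demand. Keeping one arbitrary member, and one witnessing member per demand and pattern, proves that 2 implies 3.

To see that 3 implies 1, partition $\Delta$ into classes. Each named element forms a class, and the other elements are grouped by the rigid predicates they satisfy. Let $G$ be the group of permutations of $\Delta$ that preserve every class.

If two tuples have the same pattern, matching their components defines a finite, class-preserving injection. An injection between finite subsets of a set extends to a permutation of that set. So some element of $G$ maps the first tuple to the second.

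Now take all structures $f(\mathcal I)$ with $f\in G$ and $\mathcal I$ in the sketch. They satisfy $\theta$ and agree on $\mathcal E$ and the constants. If $\bar\delta\in D_j^{f(\mathcal I)}$, then $\bar\delta$ has the pattern of $f^{-1}(\bar\delta)\in D_j^{\mathcal I}$, and hence of some $\bar\varepsilon\in W_j^{\mathcal I'}$. Choose $g\in G$ with $g(\bar\varepsilon)=\bar\delta$. Then $\bar\delta\in W_j^{g(\mathcal I')}$, which proves (1). ∎

## 3 Expressive Decidable Fragments

We consider the three fragments treated in [8], all with constants.

- $\mathrm C^2$ has two variables, predicates of arity at most two, equality and counting quantifiers. It is NExpTime-complete [16].
- GNFO is built from atoms and equalities by $\wedge,\vee,\exists$ and guarded negation $\alpha\wedge\neg\psi$. Here $\alpha$ is an atom or equality containing the free variables of $\psi$, and sentences may be negated freely. It is 2ExpTime-complete and has the finite model property [3].
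- TGF is closed under Boolean connectives and under quantification, which needs an atomic guard if the quantified formula has three or more free variables. Equalities must have the form $c=c'$, $x=c$ or $x=x$. It is N2ExpTime-complete and has the finite model property [12].

For such a fragment $\mathcal F$, *Standpoint-$\mathcal F$* adds the formation rule that $\Diamond_{\mathsf e}\psi$ is a formula whenever $\psi$ is. Guards remain atoms.

**Theorem 2.** *Satisfiability and finite satisfiability of box-monodic sentences are*

- *NExpTime-complete for Standpoint-$\mathrm C^2$,*
- *2ExpTime-complete for Standpoint-GNFO,*
- *N2ExpTime-complete for Standpoint-TGF.*

*In the last two cases, every satisfiable box-monodic sentence has a finite model.*

For $\mathrm C^2$ we need the following lemma. A *2-type* is the complete atomic description of an ordered pair of distinct elements. The lemma is implicit in Pratt-Hartmann's method [16, 17], and the Appendix proves it.

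**Lemma 2.** *Let $\psi$ be a plain, constant-free $\mathrm C^2$ sentence and $\Theta$ a non-empty set of 2-types over its signature. Whether $\psi$ has a model realising exactly the 2-types in $\Theta$ is decidable in nondeterministic time $2^{\mathrm{poly}(|\psi|)}$. The same holds for finite models.*

*Proof of Theorem 2.* The lower bounds are inherited from the base logics. For the upper bounds, take the scheme of Lemma 1. Its sentence $\theta$ lies in the base logic, because (2) is guarded and (3) has one variable. By Theorem 1, and by repeating members, it suffices to look for a sketch with exactly $2^m$ members, where $m\ge1$ is polynomial.

**The case of $\mathrm C^2$.** Replace each constant by a rigid unary predicate that $\theta$ forces to be a singleton. Following [7], we stack the members of the sketch as *layers* of one structure. Fresh unary predicates $L_1,\dots,L_m$ give each element a layer index, and $\mathrm{same}(x,y)$ abbreviates $\bigwedge_i(L_i(x)\leftrightarrow L_i(y))$.

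Obtain $\theta'$ from $\theta$ by adding the conjunct $\mathrm{same}(x,y)$ directly under each quantifier. Let $\psi$ state that:

- $\forall xy\,(\mathrm{same}(x,y)\to\theta')$;
- the binary predicates among the $D_j,W_j$ stay within layers;
- a fresh relation $\mathtt{next}$ is a permutation that preserves the rigid predicates and their complements and increments the index modulo $2^m$.

In a model of $\psi$, identify layer $w$ with layer $0$ along $\mathtt{next}^w$. This gives $2^m$ models of $\theta$ that agree on $\mathcal E$. Every such family arises in this way, by disjoint union.

Whether the family is a sketch depends only on the set $\Theta$ of realised 2-types. So we guess $\Theta$, check the sketch condition on it, and apply Lemma 2.

**The case of GNFO.** Sketches over a one-element domain can be guessed and checked in exponential time, so we look for larger ones. Take fresh constants $0,1$ and a tuple $\bar w$ of $m$ fresh variables. Let $\mathrm{Bit}(\bar w)$ be $\bigwedge_i(w_i=0\vee w_i=1)$. A fresh predicate $U$ satisfies
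$$\forall x\,U(\bar0,x,x),\qquad \forall\bar wxy\,\big(U(\bar w,x,y)\to U(\bar w[w_i:=1],x,y)\big)\quad(i\le m).$$
Thus $U(\bar w,x,x)$ holds for every bit tuple $\bar w$ and every $x$.

Obtain $\theta^{\bar w}$ by replacing each atom $P(\bar t)$ by $P(\bar w,\bar t)$. Add the guard $U(\bar w,t,t')$ to each negation guarded by $t=t'$, and $U(\bar w,0,0)$ to each negated sentence. We assert
$$\forall\bar w\,\big(U(\bar w,0,0)\wedge\mathrm{Bit}(\bar w)\to\theta^{\bar w}\big),$$
$$\forall\bar wx\,\big(U(\bar w,x,x)\wedge\mathrm{Bit}(\bar w)\to(E(\bar w,x)\leftrightarrow E(\bar0,x))\big)\quad(E\in\mathcal E).$$
For each demand $(D,W)$, with a fresh predicate $G$, we also assert
$$\forall\bar w\bar x\,\Big(D(\bar w,\bar x)\wedge\mathrm{Bit}(\bar w)\to\exists\bar v\bar y\,\big(G(\bar x,\bar v,\bar y)\wedge\mathrm{Bit}(\bar v)\wedge W(\bar v,\bar y)\wedge\bar x\sim\bar y\big)\Big).\tag{4}$$
Here $\bar x\sim\bar y$ is a quantifier-free formula of polynomial size saying that the patterns agree. Its negations are guarded by $G$.

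All these sentences are in GNFO. In any model, the bit tuples index a sketch. Conversely, a sketch with $2^m$ members and at least two elements gives a model: let $0$ and $1$ be distinct, and let $U$ and $G$ be full relations.

**The case of TGF.** We proceed in the same way, starting from $\forall xy\,U(\bar0,x,y)$. The atom $U(\bar w,x,y)$ guards every quantifier of $\theta$ that has no relational guard.

The one obstacle is that $\bar x\sim\bar y$ contains equalities between variables. Let $\bar x\approx\bar y$ be the same formula without these comparisons. Assert $\forall x\,\mathit{Eq}(x,x)$ for a fresh predicate $\mathit{Eq}$. For a demand of arity $r$, replace (4) by the universal closures of the following guarded formulas, where $H_0,\dots,H_r$ are fresh and $1\le i\le r$:
$$D(\bar w,\bar x)\wedge\mathrm{Bit}(\bar w)\to H_0(\bar x),$$
$$H_{i-1}(\bar x,\bar y_{<i})\to\exists y_i\,H_i(\bar x,\bar y_{<i},y_i)\ \wedge\ \bigwedge_{h<i}\big(\mathit{Eq}(x_h,x_i)\to H_i(\bar x,\bar y_{<i},y_h)\big),$$
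$$H_r(\bar x,\bar y)\to\bar x\approx\bar y\ \wedge\ \exists\bar v\,(W(\bar v,\bar y)\wedge\mathrm{Bit}(\bar v)).$$

A sketch gives a model: let $\mathit{Eq}$ be the identity, and let $H_i(\bar x,\bar y_{\le i})$ say that $\bar y_{\le i}$ extends to a $W$-tuple with the pattern of $\bar x$.

Conversely, consider any model. For each $D$-tuple $\bar\delta$ we can choose, component by component, a $W$-tuple $\bar\varepsilon\approx\bar\delta$ such that $\delta_h=\delta_i$ implies $\varepsilon_h=\varepsilon_i$.

Now, in all members, replace every element not named by a constant of $\theta$ by as many copies as the largest arity of a demand. Tuples inherit the relations of their projections. The projection is onto and preserves and reflects all TGF atoms, so $\theta$ remains true.

Let $\bar\delta'$ be a $D$-tuple lying over $\bar\delta$. For each unnamed $\varepsilon_i$, choose its copy with number $\min\{h\mid\delta'_h=\delta'_i\}$. The resulting $W$-tuple has exactly the pattern of $\bar\delta'$. So we have a sketch.

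The last two constructions turn finite models into sketches over finite domains. Theorem 1 then transfers the finite model property. ∎

## 4 Box-Monodic Standpoint-$\mathcal{SROIQB}_s$

### 4.1 Syntax and Semantics

As in [8], role names are divided into *simple* names $s$ and *non-simple* names $t$. The non-simple names include the universal role $\mathtt u$ and carry a strict order $\prec$. Simple role expressions, concepts and sentences are given by
$$\rho ::= s\mid s^-\mid\neg\rho\mid\rho\cap\rho\mid\rho\cup\rho\mid\Diamond_{\mathsf e}\rho\mid\Diamond_{\mathsf e}t\mid\Diamond_{\mathsf e}\neg t,$$
$$C ::= A\mid\{a\}\mid\top\mid\neg C\mid C\sqcap C\mid C\sqcup C\mid\exists r.C\mid\exists\rho.\mathit{Self}\mid{\geqslant}n\,\rho.C\mid\Diamond_{\mathsf e}C,$$
$$\phi ::= C\sqsubseteq C\mid\alpha\mid\neg\phi\mid\phi\wedge\phi\mid\phi\vee\phi\mid\Diamond_{\mathsf e}\phi.$$
Here $r$ is a simple role expression or a non-simple name, and $\alpha$ is a *role inclusion axiom* (RIA) of one of the forms
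$$r_1\circ\dots\circ r_n\sqsubseteq t,\qquad r_1\circ\dots\circ r_n\circ t\sqsubseteq t,\qquad t\circ r_1\circ\dots\circ r_n\sqsubseteq t,\qquad t\circ t\sqsubseteq t,$$
where each $r_i$ is simple or satisfies $r_i\prec t$.

The constructs $\bot,\forall,\leqslant,=,\equiv,\Box$ and role difference are abbreviations. Assertions are written using nominals. For simple expressions, $\rho\sqsubseteq\rho'$ abbreviates $\exists(\rho\cap\neg\rho').\top\sqsubseteq\bot$.

The semantics is the standard first-order reading in FOSL, with $\mathtt u$ interpreted as $\Delta\times\Delta$. Accordingly, the left side of $\sqsubseteq$ counts as one negation. Modalities on sentences, concepts and roles have rank 0, 1 and 2, respectively. We allow $\Diamond_{\mathsf e}t$ and $\Diamond_{\mathsf e}\neg t$ only as existential occurrences.

Thus a sentence is box-monodic iff every modality on a role is existential. For example, $\exists(\Diamond_{\mathsf e}r).C$, ${\geqslant}n\,(\Diamond_{\mathsf e}r).C$, $\forall(\Box_{\mathsf e}r).C$ and ${\leqslant}n\,(\Box_{\mathsf e}r).C$ may all be used in positive positions, even for transitive $r$.

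A simple role expression is *safe* if it evaluates to false when all role names, inverses and $\Diamond$-subexpressions are set to false. A sentence is safe if the simple role expressions used in its restrictions and RIAs are safe. The arguments of role modalities are unconstrained. The expression $\Box_{\mathsf e}\rho$ is not safe, since $\sigma(\mathsf e)$ may be empty, but $s\cap\Box_{\mathsf e}\rho$ is.

A $\mathcal{SROIQB}_s$ *knowledge base* (KB) is a finite set of plain axioms. The logic $\mathcal{SROIQ}b_s$ of [8] uses $\cup,\cap,\setminus$ in place of role negation, and its expressions are safe. Conversely, a safe plain expression can be put into that form in polynomial time: replace each $\neg\rho$ by $V\setminus\rho$, where $V$ is the union of all role names and inverses in the expression. We therefore identify $\mathcal{SROIQ}b_s$ KBs with safe KBs. Satisfiability is N2ExpTime-complete for both logics [11, 18].

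### 4.2 Preparing the Knowledge Base

Fix a fresh individual name $o$. A *local nominal* is a concept $\exists g^-.\{o\}$, where $g$ is a fresh simple role, accompanied by the axiom $\{o\}\sqsubseteq{=}1\,g.\top$. It denotes a singleton that can be chosen independently in each precisification.

The next lemma uses the guard construction of [8, Section 4.3].

**Lemma 3.** *From a Boolean combination $\theta$ of plain axioms one can compute in polynomial time a KB $\mathcal K$, safe if $\theta$ is safe, with the following properties. Every model of $\theta$, with any value for $o$, expands to a model of $\mathcal K$. Every model of $\mathcal K$ becomes a model of $\theta$ by reinterpreting non-simple role names.*

*Proof.* RIAs with right side $\mathtt u$ are valid, so replace them by $\top\sqsubseteq\top$. Put $\theta$ into negation normal form.

Split each non-simple $t\neq\mathtt u$ into two names $\underline t\prec\overline t$, which take its place in the order, and add $\underline t\sqsubseteq\overline t$. For all other roles let $\underline r=\overline r=r$.

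For each unnegated RIA $\alpha$, take a fresh simple role $g_\alpha$. According to the form of $\alpha$, add one of
$$g_\alpha\circ\overline r_1\circ\dots\circ\overline r_n\sqsubseteq\underline t,\qquad g_\alpha\circ\overline r_1\circ\dots\circ\overline r_n\circ\underline t\sqsubseteq\underline t,$$
$$\underline t\circ\overline r_1\circ\dots\circ\overline r_n\circ g_\alpha\sqsubseteq\underline t,\qquad g_\alpha\circ\underline t\circ\overline t\sqsubseteq\overline t.$$

Let $C^\dagger$ be the negation normal form of $C$, with $\underline t$ in existential and $\overline t$ in universal restrictions. Turn $\theta$ into a concept $C_\theta$ by replacing $\wedge,\vee$ by $\sqcap,\sqcup$ and its literals as follows:

| Literal | Concept |
|---|---|
| $C\sqsubseteq D$ | $\forall\mathtt u.(\neg C\sqcup D)^\dagger$ |
| $\neg[C\sqsubseteq D]$ | $\exists\mathtt u.(C\sqcap\neg D)^\dagger$ |
| an RIA $\alpha$ | $\forall\mathtt u.\exists g_\alpha.\mathit{Self}$ |
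| $\neg[r_1\circ\dots\circ r_n\sqsubseteq t]$, of any form | $\exists\mathtt u.(\exists\underline r_1\dots\exists\underline r_n.N\sqcap\forall\overline t.\neg N)$ |

Each $N$ is a new local nominal. Finally, add $\top\sqsubseteq C_\theta$.

Given a model of $\theta$, let $\underline t=\overline t=t$. Let $g_\alpha$ be the identity if $\alpha$ holds, and empty otherwise. Let each $N$ be the end of a violating chain if there is one. This gives a model of $\mathcal K$.

Given a model of $\mathcal K$, call $\alpha$ *active* if $g_\alpha$ is reflexive. Interpret $t$ by the transitive closure of $\underline t$ if $t\circ t\sqsubseteq t$ is active, and by $\underline t$ otherwise. Then $\underline t\subseteq t\subseteq\overline t$. It follows that all active RIAs hold and that $C^\dagger\subseteq C$ for each concept $C$. So every literal whose concept is non-empty is true, and $\theta$ holds. ∎

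**Definition 5.** A scheme is *tidy* if it satisfies the following conditions.

- Its sentence is a KB $\mathcal K$ without $\mathtt u$, which forces an ordinary non-simple role $\mathtt{all}$ to be $\Delta\times\Delta$.
- Its rigid predicates are concept names $E_1,\dots,E_\ell$. For each individual name $a$, they include a name $N_a$ with $N_a\equiv\{a\}$ in $\mathcal K$.
- Each demand is a pair of simple role names. Either $\mathcal K$ forces both to contain only loops, or it forces both to contain no loops.

**Lemma 4.** *From a box-monodic sentence $\phi$ one can compute in polynomial time a tidy scheme that has a realisation over $\Delta$ iff $\phi$ has a model over $\Delta$. Its KB is safe if $\phi$ is.*

*Proof.* Apply Lemma 1, using concept names for ranks 0 and 1 and simple role names for rank 2. Write $\exists x\,P(x)$ as $\neg[P\sqsubseteq\bot]$. The conjuncts (2) and (3) take these forms:

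| Argument | Form of (2) | Form of (3) |
|---|---|---|
| sentence $\psi$ | $[W\sqsubseteq\bot]\vee(\hat{\mathsf e}\wedge\psi^\circ)$ | $\neg(\hat{\mathsf e}\wedge\psi^\circ)\vee[\top\sqsubseteq R]$ |
| concept $C$ | $[W\sqsubseteq\bot]\vee(\hat{\mathsf e}\wedge[W\sqsubseteq C^\circ])$ | $\neg\hat{\mathsf e}\vee[C^\circ\sqsubseteq R]$ |
| role $\rho$ | $[\exists W.\top\sqsubseteq\bot]\vee(\hat{\mathsf e}\wedge[W\sqsubseteq\rho^\circ])$ | $\neg\hat{\mathsf e}\vee[\rho^\circ\sqsubseteq R]$ |

The last entry does not arise for box-monodic $\phi$ and is used only in Section 5.

The inclusion $W\sqsubseteq\rho^\circ$ is a safe axiom for simple $\rho^\circ$, and an RIA for the argument $t$. For the argument $\neg t$, we replace it by
$$[\top\sqsubseteq\forall W.N]\wedge[\exists W.\top\sqsubseteq\forall t.\neg N]$$
with a local nominal $N$. This implies $W\cap t=\emptyset$. Conversely, in a realisation we can replace each member by one copy for each $\delta\in\Delta$. In that copy, let every such $N$ be $\{\delta\}$ and keep only the $W$-edges that end in $\delta$. The union of the $W$-extensions does not change.

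Now apply Lemma 3 to all members. It does not affect rigid predicates or demands. Replace $\mathtt u$ by $\mathtt{all}$, and add $\top\sqsubseteq\exists g.\{o\}$ and $g\circ g^-\sqsubseteq\mathtt{all}$ for a fresh simple role $g$. Add the rigid names $N_a$ with their definitions.

Replace each unary demand $(A,B)$ by a pair $(D,W)$ of fresh simple roles with $A\sqsubseteq\exists D.\mathit{Self}$ and $\exists W.\mathit{Self}\sqsubseteq B$. The new demand implies the old one. Conversely, it is met by taking $D$ and $W$ to be the loops on $A$ and $B$.

Finally, define the identity by $\top\sqsubseteq\exists\mathtt{id}.\mathit{Self}\sqcap{\leqslant}1\,\mathtt{id}.\top$. Split each demand $(D,W)$ into $(D\cap\mathtt{id},W\cap\mathtt{id})$ and $(D\setminus\mathtt{id},W\setminus\mathtt{id})$, and give these expressions fresh names. ∎

### 4.3 Translation into Plain $\mathcal{SROIQB}_s$

Take the tidy scheme of $\phi$. The *type* of an element is its vector $T\in\{0,1\}^\ell$ of memberships in $E_1,\dots,E_\ell$. A family satisfies the sketch condition iff, for all $j,T,T'$, the existence of a $D_j$-edge from type $T$ to type $T'$ implies the existence of a $W_j$-edge from type $T$ to type $T'$.

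There are exponentially many triples $(j,T,T')$, so the translation cannot list them. Instead, each triple is the address of a layer that should contain the witness. Nested RIAs lead from each $D_j$-edge to the right layer.

Take fresh concept names $L_1,\dots,L_m$, where $m=\lceil\log_2(k+1)\rceil+2\ell$. They encode a layer index, divided into blocks $J$, $X=X_1\dots X_\ell$ and $Y=Y_1\dots Y_\ell$. The concepts $[J{=}j]$, $[E{=}X]$, $[E{=}Y]$ and $[L{=}0]$ express the indicated bitwise comparisons and have linear size. We write $A^1=A$ and $A^0=\neg A$, and $b$ ranges over $\{0,1\}$.

The set $\mathrm{Trans}(\phi)$ consists of the following axioms. All roles not in $\mathcal K$ are fresh.

**(T1) Local knowledge.** The axioms of $\mathcal K$, with each $\{a\}$ replaced by $N_a$. Each unsafe role expression $\rho$ used in a restriction or RIA is replaced by $\rho\cap\mathtt{same}$.

**(T2) Separation.** $L_i^b\sqsubseteq\forall r.L_i^b$ for each role name $r$ of $\mathcal K$ and each $i\le m$. Only if $\mathcal K$ is unsafe, we add, with simple roles $\mathtt{same},d_1,\dots,d_m$,
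$$L_i^b\sqsubseteq\forall\mathtt{same}.L_i^b,\qquad L_i^b\sqsubseteq\forall d_i.L_i^{1-b},\qquad\neg\mathtt{same}\sqsubseteq d_1\cup\dots\cup d_m.$$
These axioms force $\mathtt{same}$ to relate exactly the elements with equal indices.

**(T3) Common domain.** With a simple role $\mathtt{next}$,
$$\top\sqsubseteq{=}1\,\mathtt{next}.\top\sqcap{=}1\,\mathtt{next}^-.\top,\qquad E_i^b\sqsubseteq\forall\mathtt{next}.E_i^b,\qquad F_i^b\sqsubseteq\forall\mathtt{next}.L_i^b.$$
Here $F_i$ is the exclusive or of $L_i$ and $L_1\sqcap\dots\sqcap L_{i-1}$. So $\mathtt{next}$ increments the index modulo $2^m$.

**(T4) Names.** $N_a\sqcap[L{=}0]\equiv\{a\}$ for each individual name $a$.

**(T5) Bit tests.** $E_i^b\sqsubseteq\exists e_{i,b}.\mathit{Self}$ and $X_i^b\sqsubseteq\exists x_{i,b}.\mathit{Self}$, with simple roles $e_{i,b},x_{i,b}$.

**(T6) Lookup.** With non-simple roles $\mathtt{col}\prec p_{j,0}\prec\dots\prec p_{j,\ell}$, for $j\le k$ and $1\le i\le\ell$,
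$$\mathtt{next}\sqsubseteq\mathtt{col},\qquad\mathtt{col}\circ\mathtt{col}\sqsubseteq\mathtt{col},\qquad D_j\circ\mathtt{col}\sqsubseteq p_{j,0},\qquad e_{i,b}\circ p_{j,i-1}\circ x_{i,b}\sqsubseteq p_{j,i}.$$

**(T7) Witnesses.** For each $j\le k$,
$$\top\sqsubseteq\forall p_{j,\ell}.\Big(\neg[J{=}j]\sqcup\neg[E{=}Y]\sqcup\exists\mathtt{all}.\big([E{=}X]\sqcap\exists W_j.[E{=}Y]\big)\Big).$$

**Theorem 3.** *For every box-monodic Standpoint-$\mathcal{SROIQB}_s$ sentence $\phi$, the set $\mathrm{Trans}(\phi)$*

1. *is a $\mathcal{SROIQB}_s$ KB, and a $\mathcal{SROIQ}b_s$ KB if $\phi$ is safe;*
2. *is equisatisfiable with $\phi$, over arbitrary domains and over finite domains;*
3. *has polynomial size and is computable in polynomial time.*

*Proof.* The RIAs in (T6) respect the stated order, and all number and $\mathit{Self}$ restrictions use simple roles. The only unsafe axiom is the last one in (T2), which is absent if $\phi$ is safe. This proves 1. Item 3 follows from Lemma 4 and the form of the axioms. It remains to prove 2.

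*From $\phi$ to $\mathrm{Trans}(\phi)$.* By Lemma 4, a model of $\phi$ over $\Delta$ gives a realisation over $\Delta$. For each index $w=(j,T,T')$, choose a member $\mathcal I_w$ with a $W_j$-edge from type $T$ to type $T'$, if there is one. In all other cases choose any member.

Take the disjoint union of the $\mathcal I_w$, with domain $\Delta\times\{0,1\}^m$. Interpret the remaining symbols as follows.

- The $L_i$ read off the index, and each name $a$ denotes its copy in layer $0$.
- The role $\mathtt{next}$ maps $(\delta,w)$ to $(\delta,w+1\bmod 2^m)$.
- The roles $\mathtt{same}$ and $d_i$ relate the elements with equal indices and with different $i$-th bits, respectively.
- The roles in (T5) consist of exactly the required loops.
- The non-simple roles in (T6) are the least relations satisfying (T6).

Axioms (T2)–(T6) hold by construction. All role expressions in (T1) stay within layers, so (T1) holds because each $\mathcal I_w$ satisfies $\mathcal K$.

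By induction on $i$, the role $p_{j,i}$ relates $(\delta,w)$ to $(\varepsilon,w')$ iff $(\delta,\varepsilon)\in D_j^{\mathcal I_w}$ and the first $i$ bits of the type of $\delta$ are the first $i$ bits of the $X$-block of $w'$.

Suppose this holds for $i=\ell$ and that $(\varepsilon,w')$ satisfies $[J{=}j]\sqcap[E{=}Y]$. Then $w'=(j,T,T')$, where $T$ and $T'$ are the types of $\delta$ and $\varepsilon$. By (1), some member has the $W_j$-edge $(\delta,\varepsilon)$. So $\mathcal I_{w'}$ was chosen with a $W_j$-edge from type $T$ to type $T'$, and (T7) holds.

*From $\mathrm{Trans}(\phi)$ to $\phi$.* Take a model of $\mathrm{Trans}(\phi)$, and let $\Delta_w$ be the set of elements with index $w$. By (T3), $\mathtt{next}$ restricts to a type-preserving bijection from each layer to the following one. By (T4), each layer therefore contains exactly one element of each $N_a$. In particular, the layers are non-empty, since $o$ is a name.

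Let $\mathcal I_w$ be the restriction to $\Delta_w$, with $a$ denoting the element of $N_a$. By (T2), the role expressions in (T1) stay within layers, and there they agree with the original expressions. So $\mathcal I_w$ satisfies $\mathcal K$. After identifying $\Delta_w$ with $\Delta_0$ along $\mathtt{next}^w$, the $\mathcal I_w$ have a common domain and agree on names and types.

Let $(\delta,\varepsilon)$ be a $D_j$-edge from type $T$ to type $T'$. A non-empty $\mathtt{next}$-path leads from $\varepsilon$ to an element $\zeta$ of layer $(j,T,T')$, and $\zeta$ has type $T'$. By (T6), $p_{j,0}$ relates $\delta$ to $\zeta$.

For each $i$, with $b=T_i$, axiom (T5) gives $\delta$ an $e_{i,b}$-loop and $\zeta$ an $x_{i,b}$-loop. By induction, $p_{j,\ell}$ relates $\delta$ to $\zeta$. Since $\zeta$ satisfies $[J{=}j]\sqcap[E{=}Y]$, axiom (T7) yields a $W_j$-edge from type $T$ to type $T'$.

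So the $\mathcal I_w$ form a sketch. Theorem 1 and Lemma 4 give a model of $\phi$ over $\Delta_0$. Both directions preserve finiteness of the domain. ∎

**Corollary 1.** *Satisfiability of box-monodic Standpoint-$\mathcal{SROIQB}_s$ sentences is N2ExpTime-complete.*

The theorem also decides whether a box-monodic $\phi$ entails a sentence $\psi$ such that $\neg\psi$ is box-monodic: test $\phi\wedge\Diamond_*\neg\psi$ for unsatisfiability. Sentences (F1)–(F4) are safe and box-monodic, so the inference in Example 1 reduces to reasoning in $\mathcal{SROIQ}b_s$.

## 5 Limits of the Fragment

### 5.1 Ranks of Modalities

We first recall why rigid roles are harmful. The argument is a variant of those in [7, 13], arranged so that the rigid role is bipartite.

A tiling system $\mathcal T$ consists of a finite set of tiles and horizontal and vertical compatibility relations $H,V$. Whether $\mathcal T$ tiles $\mathbb N^2$ is undecidable [4].

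Take a concept name for each tile, concept names $C_{ij}$ for $i,j\in\mathbb Z_4$, a simple role $\mathtt r$ and a local nominal $N$. Write $g=\mathtt r\cup\mathtt r^-$, and let $\mathit{Even}$ be the union of the $C_{ij}$ with $i+j$ even. The safe monodic sentence $\phi_{\mathcal T}$ says that the $C_{ij}$ partition the domain and that the tiles do too. It also contains, for all $i,j$ and all tiles $T$:

- (G1) $C_{ij}\sqsubseteq\Box_*C_{ij}$, $\ \exists\mathtt r.\top\sqsubseteq\mathit{Even}$, $\ \top\sqsubseteq\forall\mathtt r.\neg\mathit{Even}$, and $\top\sqsubseteq\Diamond_*N$;
- (G2) $C_{ij}\sqsubseteq\exists g.C_{i+1,j}\sqcap\exists g.C_{i,j+1}$;
- (G3) $C_{ij}\sqcap\exists g.(C_{i,j+1}\sqcap\exists g.(C_{i+1,j+1}\sqcap N))\sqsubseteq\forall g.(\neg C_{i+1,j}\sqcup\exists g.N)$;
- (G4) $C_{ij}\sqcap T\sqsubseteq\forall g.\big(\neg C_{i+1,j}\sqcup\bigsqcup_{(T,T')\in H}T'\big)\sqcap\forall g.\big(\neg C_{i,j+1}\sqcup\bigsqcup_{(T,T')\in V}T'\big)$.

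**Lemma 5.** *The system $\mathcal T$ tiles $\mathbb N^2$ iff $\phi_{\mathcal T}$ has a model in which $\mathtt r$ is rigid, that is, the same in all precisifications.*

*Proof.* Given a tiling, let $\Delta=\Pi=\mathbb N^2$. Interpret the $C_{ij}$ by the coordinates modulo 4 and the tile names by the tiling. Let $\mathtt r$ link each even point to its grid neighbours, and let $N=\{\pi\}$ at $\pi$. All axioms hold.

Conversely, take a model with rigid $\mathtt r$. For $\delta\in C_{ij}$, call its $g$-neighbours in $C_{i+1,j}$ *right* neighbours and those in $C_{i,j+1}$ *upper* neighbours. These notions do not depend on the precisification, and both kinds exist by (G2).

Let $\varepsilon$ be an upper and $\varepsilon'$ a right neighbour of $\delta$, and let $\zeta$ be a right neighbour of $\varepsilon$. By (G1), some precisification has $N=\{\zeta\}$. There, (G3) shows that $\zeta$ is an upper neighbour of $\varepsilon'$.

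Choose any $\delta_{0,0}$. Let $\delta_{0,q+1}$ be an upper neighbour of $\delta_{0,q}$, and let $\delta_{p+1,q}$ be a right neighbour of $\delta_{p,q}$. By induction on $p$, each $\delta_{p,q+1}$ is an upper neighbour of $\delta_{p,q}$. By (G4), the tiles of these elements in any one precisification form a tiling. ∎

**Theorem 4.** *Let $a,b\in\{0,1,2\}$. For Standpoint-$\mathcal{SROIQB}_s$ and for Standpoint-$\mathrm C^2$, satisfiability of sentences of profile $(a,b)$ is decidable iff $a\le1$ or $b=0$. In the decidable cases it has the complexity of the base logic.*

*Proof.* Theorems 2 and 3 cover $a\le1$.

For $a=2$ and $b\ge1$, apply Lemma 5 to $\phi_{\mathcal T}\wedge[\Diamond_*\mathtt r\sqsubseteq\mathtt r]$. This sentence is safe, has profile $(2,1)$, and can be written in Standpoint-$\mathrm C^2$.

For $b=0$, we adapt the copying argument of [8]. Take the scheme of Lemma 1, in which rigid predicates may now be binary. Form copies $\theta^{(0)},\dots,\theta^{(k)}$ of $\theta$ that share only the constants and rigid predicates. Add $\forall x\,(D_j^{(i)}(x)\to W_j^{(j)}(x))$ for all $i$ and $j$.

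A model of this plain sentence gives a realisation with $k+1$ members. Conversely, take the realisation built from a model of $\phi$ in Lemma 1. All demands come from sentences, so each $W_j$ is empty or equal to $\Delta$ in each member. For copy $j$, choose a member with $W_j=\Delta$ if there is one, and choose arbitrarily otherwise.

The plain sentence is in $\mathrm C^2$, or is a Boolean combination of axioms by the table in Lemma 4. In the second case, Lemma 3 turns it into a KB. ∎

### 5.2 Role Alignments

Theorem 4 leaves open whether particular axioms with universal role modalities could be admitted. For axioms that relate simple roles, there is a complete answer.

**Definition 6.** A *role alignment* is a sentence $\exists(\neg\rho).\top\sqsubseteq\bot$, where $\rho$ is a simple role expression without non-simple names and with arbitrary modalities. It says that $\rho$ holds for all pairs.

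Inclusions and disjointness axioms between such expressions are equivalent to role alignments. So are finite conjunctions of these.

**Theorem 5.** *Fix a role alignment $\chi$. Satisfiability of $\phi\wedge\chi$, for box-monodic Standpoint-$\mathcal{SROIQB}_s$ sentences $\phi$, is decidable iff $\chi$ has the same models as some box-monodic sentence.*

*Proof.* Let $\chi$ be given by $\rho$. The *state* of a pair of elements at a precisification $\pi$ is $(\kappa,\nu)$. Here $\kappa$ is the set of standpoint symbols of $\chi$ that contain $\pi$, and $\nu$ records which role names of $\chi$ and which of their inverses hold for the pair. The *converse* of a state exchanges roles with their inverses.

The *trace* of a pair is the set of its states over all precisifications. All traces in a structure have the same set $K$ of first components, which we call their *support*. Reversed pairs have converse traces. The trace of a loop consists of self-converse states.

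Whether $\rho$ holds for a pair at all precisifications depends only on its trace. Call a trace *good* if this is the case for the trace and for its converse. Let $\mathcal G_K$ be the set of good traces with support $K$, provided that one of them consists of self-converse states. Otherwise let $\mathcal G_K=\emptyset$. A structure with support $K$ satisfies $\chi$ iff all its traces lie in $\mathcal G_K$.

Let $\mathsf e_\kappa$ be the standpoint expression describing $\kappa$, and let $\rho_\nu$ be the intersection of role literals describing $\nu$. Define
$$\mathrm{supp}_K=\bigwedge_{\kappa\in K}\Diamond_{\mathsf e_\kappa}[\top\sqsubseteq\top]\wedge\bigwedge_{\kappa\notin K}\neg\Diamond_{\mathsf e_\kappa}[\top\sqsubseteq\top],$$
$$\rho_{Z,\kappa}=\Big(\bigcup_{(\kappa,\nu)\in Z}\rho_\nu\Big)\cap\bigcap_{(\kappa',\nu')\in Z}\Diamond_{\mathsf e_{\kappa'}}\rho_{\nu'}.$$
The sentence $\mathrm{supp}_K$ says that the support is $K$. At a precisification in $\sigma(\mathsf e_\kappa)$, the role $\rho_{Z,\kappa}$ holds for a pair iff its current state is in $Z$ and $Z$ is contained in its trace.

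*Case 1: every $\mathcal G_K$ is closed under union.* Then a trace with support $K$ is in $\mathcal G_K$ iff it is a union of members of $\mathcal G_K$. So $\chi$ has the same models as
$$\bigvee_{K:\,\mathcal G_K\neq\emptyset}\Big(\mathrm{supp}_K\wedge\bigwedge_{\kappa\in K}\Box_{\mathsf e_\kappa}\Big[\exists\Big(\neg\bigcup_{Z\in\mathcal G_K}\rho_{Z,\kappa}\Big).\top\sqsubseteq\bot\Big]\Big).$$
This sentence is box-monodic, and Theorem 3 gives decidability.

*Case 2: there are $Z_1,Z_2\in\mathcal G_K$ with $Z_1\cup Z_2\notin\mathcal G_K$.* Choose $Z_0\in\mathcal G_K$ consisting of self-converse states. Write $\phi_{\mathcal T}$ with names that do not occur in $\chi$. Call the pairs in $\mathit{Even}\times\neg\mathit{Even}$ *cross pairs*. Let $\psi$ be the box-monodic sentence
$$\mathrm{supp}_K\wedge\bigwedge_{\kappa\in K}\Box_{\mathsf e_\kappa}\Big[\mathit{Even}\sqsubseteq\forall\big(\neg((\mathtt r\cap\rho_{Z_1,\kappa})\cup(\neg\mathtt r\cap\rho_{Z_2,\kappa}))\big).\mathit{Even}\Big].$$
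It requires $\rho_{Z_1,\kappa}$ of the cross pairs in $\mathtt r$, and $\rho_{Z_2,\kappa}$ of the other cross pairs. We claim that $\phi_{\mathcal T}\wedge\psi\wedge\chi$ is satisfiable iff $\mathcal T$ tiles $\mathbb N^2$.

Take a model of this sentence. If a cross pair were in $\mathtt r$ at one precisification and outside $\mathtt r$ at another, its trace would be exactly $Z_1\cup Z_2$. This contradicts $\chi$. By (G1), the concept $\mathit{Even}$ is rigid and only cross pairs are in $\mathtt r$. So $\mathtt r$ is rigid, and Lemma 5 gives a tiling.

Conversely, take a model of $\phi_{\mathcal T}$ with rigid $\mathtt r$. Replace each precisification by one copy for each triple $(v_0,v_1,v_2)\in Z_0\times Z_1\times Z_2$ of states with a common first component $\kappa$. Put this copy into exactly the standpoints in $\kappa$. In it, assign the state

- $v_1$ to the cross pairs in $\mathtt r$, and $v_2$ to the other cross pairs;
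- the corresponding converse state to each reversed cross pair;
- $v_0$ to all remaining pairs, including loops.

The three sets have the same support, so each of their states occurs in some triple. The traces are therefore $Z_0,Z_1,Z_2$ and their converses, all of which are good. Thus $\chi$ and $\psi$ hold, and $\phi_{\mathcal T}$ remains true.

So the problem is undecidable in Case 2. By Theorem 3, $\chi$ is then not equivalent to a box-monodic sentence. ∎

The criterion in this proof can be checked effectively. For example, strengthening (F1) to $\Diamond_{\mathsf{LC}}\mathtt{adjacent}\sqsubseteq\Box_{\mathsf{LU}}\mathtt{adjacent}$ falls under Case 2. The trace in which both standpoints always affirm adjacency is good, and so is the one in which both always deny it, but their union is not.

## 6 Related Work

Monodic fragments of first-order modal logic were introduced by Wolter and Zakharyaschev [19]. For standpoint logic, concept-level modalities were added without an increase in complexity to $\mathcal{EL}$ [9], to $\mathcal{SHIQ}$ [6], and to $\mathrm C^2$, $\mathcal{SHOIQB}_s$ and $\mathcal{SROIQB}_s$ [7]. Artale et al. [1] obtain tight bounds for the monodic counting two-variable and guarded fragments over $\mathbf K_n$ and $\mathbf{S5}_n$, with non-rigid constants. All these decidability results restrict boxes and diamonds alike.

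The closest work is [7], from which we take permutational closures and stacked interpretations. Its translation targets $\mathrm C^2$. For monodic Standpoint-$\mathcal{SROIQB}_s$, the existence of some polynomial reduction to the base logic already follows from [7] and N2ExpTime-hardness. Theorem 3 gives an explicit one and extends it to modalised roles. The main additional difficulty is comparing the types at both ends of an edge. We handle it by (T6) in the description logic and by Lemma 2 in $\mathrm C^2$.

Artale, Lutz and Toman [2] allow S5 modalities of both forces on the roles of $\mathcal{ALCQI}$ and prove 2ExpTime-completeness. Their logic has neither nominals nor role chains, and it is incomparable with ours.

The ability of nested RIAs to describe exponentially large automata is due to Kazakov [11]. The undecidable case of Theorem 4 is essentially known [7, 13]. The description of union-closed families in Case 1 of Theorem 5 parallels the expressive completeness of modal inclusion logic [10].

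## 7 Conclusions and Future Work

Standpoint modalities of existential force can be applied to roles without raising the worst-case complexity of $\mathcal{SROIQB}_s$. They can likewise be applied to formulas with several free variables in $\mathrm C^2$, GNFO and TGF. The reason is that a witness for one tuple can be moved to every tuple with the same pattern. For Standpoint-$\mathcal{SROIQB}_s$, every role alignment that has no box-monodic equivalent destroys decidability when added to the fragment.

The translation has polynomial size, but its models have exponentially many layers, and we have not tested it with existing reasoners. It would be useful to generate layers only when a demand requires them. It also remains open whether Theorem 5 holds when the sentences $\phi$ must be safe, since our reduction uses an unsafe role expression.

## Appendix: Proof of Lemma 2

We follow the colouring and counting method of [16, 17] and keep track of the realised 2-types. It suffices to consider countable models.

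**Normal form.** Naming quantified subformulas by fresh unary predicates gives a conservative extension
$$\forall xy\,\beta\ \wedge\ \bigwedge_h\forall x\,\big(A_h(x)\leftrightarrow\exists^{\ge n_h}y\,\beta_h\big),$$
with $\beta$ and the $\beta_h$ quantifier-free. By guessing the realised 2-types over the larger signature, we may assume that $\psi$ has this form. We check that $\Theta$ is closed under converse and that its members satisfy $\beta(x,y)$ and $\beta(x,x)$.

Let $C=2+|\Theta|+\sum_hn_h$. Any model with type set $\Theta$ can be expanded by an irreflexive relation $F$ of *arcs*, of out-degree at most $C$, as follows. Select one pair of each type in $\Theta$. For each $a$ and $h$, select arcs to $n_h$ elements $b\neq a$ with $\beta_h(a,b)$, or to all of them if there are fewer. The expansion satisfies the universal closures of
$$x\neq y\wedge\neg A_h(x)\wedge\beta_h\to F(x,y),\tag{5}$$
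$$A_h(x)\leftrightarrow\exists^{\ge n_h}y\,\big((x=y\vee F(x,y))\wedge\beta_h\big).\tag{6}$$
Conversely, (5) and (6) imply the counting conjuncts of $\psi$.

A 2-type over the signature with $F$ is *admissible* if it extends a member of $\Theta$, has no $F$-loops, and satisfies (5) in both directions. It is *silent* if it has no arc. If it contains $F(x,y)$, it is *two-way* or *one-way* according to whether it also contains $F(y,x)$.

**Certificates.** Take a finite set of *colours*, each carrying a 1-type. A *star* consists of a colour $c$ and a multiset of at most $C$ *entries* $(\tau,d)$. In an entry, $d$ is a colour and $\tau$ is an admissible type that contains $F(x,y)$ and has the 1-types of $c$ and $d$ at its ends.

A *certificate* is a finite set of stars with multiplicities in $\{1,2,\dots,\aleph_0\}$. All counts below are weighted by multiplicity. Let $n_c$ count the stars of colour $c$, and let $z_{d,c}$ count the stars of colour $d$ that have no entry to $c$. We require:

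1. Each star satisfies (6). Each member of $\Theta$ is extended by the type of some entry.
2. Each colour is *single* ($n_c=1$) or *large* ($n_c\ge3C$). A star has at most one two-way entry to each colour, and none to its own colour. It has at most one entry to each single colour, and none if that colour is its own.
3. For $c\ne d$ and two-way $\tau$, there are as many entries $(\tau,d)$ from $c$ as entries $(\tau^{-1},c)$ from $d$.
4. For single $c$ and $d\neq c$, there are at most $z_{d,c}$ one-way entries from $c$ to $d$. Equality holds if no admissible silent type joins $c$ and $d$.
5. Any two large colours, possibly equal, are joined by an admissible silent type.

**From models to certificates.** Join two distinct elements if they are connected by a path of one or two two-way arcs. This graph has degree at most $C^2$, so it has a proper colouring with $C^2+1$ colours. Refine the colouring by 1-types, and split each class with fewer than $3C$ elements into singletons. There are exponentially many colours.

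The stars of the elements satisfy conditions 1–4. For condition 5, take $3C$ elements from each of two large classes. They form $9C^2$ pairs, of which at most $6C^2$ carry an arc. Within one class, $3C$ elements form $3C(3C-1)/2>3C^2$ pairs, of which at most $3C^2$ carry an arc. In both cases some pair is silent.

**From certificates to models.** Create elements according to the multiplicities, and assign 2-types in five steps.

- Match the two-way entries using condition 3. By condition 2, no pair is matched twice and no element is matched with itself.
- Realise each one-way entry to a single colour by the only possible pair. Condition 2 excludes conflicts with the matching. Condition 4 excludes two opposite one-way entries between single colours.
- Send the one-way entries from a single colour $c$ to a large colour $d$ to distinct elements of $d$ that have no entry to $c$. Condition 4 provides enough of them.
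- Split each large class into three parts of size at least $C$. An element in part $i$ sends its one-way entries for a large colour $d$ to distinct elements in part $i+1\bmod3$ of $d$, avoiding its two-way partner. There is room because it has at most $C$ entries. No pair is used in both directions.
- Give each remaining pair an admissible silent type, which exists by conditions 4 and 5.

Every element has its prescribed star, and every pair has an admissible type. By condition 1, the result is a model of $\psi$ with type set $\Theta$. It is finite iff all multiplicities are finite.

**Size of certificates.** Apart from conditions on individual stars, the requirements depend only on the following totals: the $n_c$, the $z_{d,c}$, and the number of entries $(\tau,d)$ from each colour. Each star contributes a vector in $\{0,\dots,C\}^M$ to these totals, where $M$ is exponential in $|\psi|$.

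For each infinite total, keep one star of infinite multiplicity that contributes to it. Discard the other stars of infinite multiplicity.

For the stars of finite multiplicity, we use a theorem of Eisenbrand and Shmonin [5]: a non-negative integer combination of vectors in $\{0,\dots,C\}^M$ is also such a combination of at most $2M\log_2(4MC)$ of these vectors. So exponentially many stars suffice to obtain the same totals.

We guess these stars, which of them have infinite multiplicity, and which colours are single. For finite models, we allow no infinite multiplicity. The remaining requirements form a system of linear equations and inequalities of exponential size in the finite multiplicities. Integer solvability of such systems is in NP [14], which gives the claimed bound. ∎
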